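\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\W}{\mathscr{W}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Wi}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The Wasserstein cost of a change of volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Girsanov theorem changes the drift of Brownian motion by reweighting its paths, but it cannot change the volatility. We ask whether a finite Brownian sample can nevertheless be reweighted into a good approximation of a process with another volatility, and at what price.

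For every It\^o process with bounded coefficients, we show that the best reweighting of $n$ Brownian paths has a Wasserstein error of order $(\log n)^{-1/2}$ in the uniform norm, and we identify the limit. For a target with variance $v$ per unit time, the error is equivalent to $\sqrt{\kappa_d(v)/\log n}$. We prove that $\kappa_d(v)/(1+v/2)^2$ is nonincreasing in $v$ and lies between $d^2/8$ and the Dirichlet eigenvalue $\lambda_d\sim d^2/8$ of the unit ball. As a consequence, the best Brownian proposal is singular with respect to the target: in every dimension, $n^{8/9}$ paths with \emph{half} the true variance do at least as well as $n$ exact samples with arbitrary weights.

The main tool is a reverse Jensen inequality for the probability of staying in a randomly moving domain. The bounds $2\lambda_d\le\kappa_d(1)\le8\lambda_d$ of Dereich and Lifshits improve to $3\lambda_d/\sqrt2\le\kappa_d(1)\le9\lambda_d/4$, where $9/4$ is the best dimension-free constant. The upper bound $\pi$ on the quantization constant of real Brownian motion improves to $\pi/2$.
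\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and statement of the results}

\subsection{Reweighting Brownian paths}

Let $W_1,\dots,W_n$ be independent Brownian paths in $\R^d$, and let $\Q$ be a law on path space that we want to approximate by a measure of the form $\sum_i w_i\delta_{W_i}$. If $\Q$ is the law of a Brownian motion with drift, the Girsanov theorem supplies the weights. Coste \cite{coste} measured the accuracy of the resulting measure $\widehat\mu_n$ in the Wasserstein distance associated with the uniform norm. For a bounded Lipschitz drift he showed that, almost surely,
\begin{equation}\label{eq:coste}
\sqrt{2\lambda_d}\le\liminf_{n\to\infty}\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)\le\limsup_{n\to\infty}\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)\le4\sqrt{2\lambda_d},
\end{equation}
where $\lambda_d$ is the lowest Dirichlet eigenvalue of $-\frac12\Delta$ in the unit ball.

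If $\Q$ has another volatility, it is singular with respect to the Wiener measure. There is no likelihood ratio, and importance sampling is not even defined. The Wasserstein distance, however, does not see quadratic variation: a path with the wrong volatility may be uniformly very close to a path with the right one. This leads to two questions.
\begin{quote}
\emph{What does it cost to change the volatility by reweighting? And if we may choose the volatility of the samples, is the true one the best choice?}
\end{quote}
In finite dimension, Coste and Goldman \cite{costegoldman} found that the natural optimal proposal for a density $g$ is proportional to $g^{d/(d+p)}$, which is more spread out than $g$. On path space we will find the opposite: the proposal should fluctuate less than the target, by so much that the two laws are mutually singular.

\bigskip
\noindent\textbf{Contribution.} Theorem \ref{thm:cost} gives the exact asymptotic cost of a change of volatility in terms of a function $\kappa_d$. Theorem \ref{thm:kappa}, our main result, bounds this function, sharply in high dimension. Corollary \ref{cor:half} answers the second question in the negative, in every dimension. The new ingredient behind the last two statements is the non-asymptotic inequality of Theorem \ref{thm:jensen}.

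\subsection{Notations}

We fix $d\ge1$ and $p\ge1$. The space $\C$ of continuous paths $[0,1]\to\R^d$ started at $0$ carries the norm $\|x\|=\sup_t|x(t)|$, whose closed balls are written $B(x,r)$, and the associated Wasserstein distance $\W_p$. The Wiener measure is $\Wi$, and $W,W',W'',W_1,W_2,\dots$ are independent standard Brownian motions. Matrices carry the Hilbert--Schmidt norm. We set
$$\ell(x,r)=-\log\Wi(B(x,r)),$$
and we recall that $\ell(0,r)=\lambda_d/r^2+O(1)$ as $r\to0$. One has $\lambda_d=j_1^2/2$, where $j_1<j_2<\cdots$ are the positive zeros of the Bessel function $J_{d/2-1}$. In particular $\lambda_1=\pi^2/8$, and $\lambda_d\sim d^2/8$ as $d\to\infty$. The letter $C$ stands for a constant that may change from line to line.

\subsection{Changing the volatility}

The target $\Q$ is the law of an It\^o process, independent of the samples $W_i$,
\begin{equation}\label{eq:ito}
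X(t)=\int_0^th_s\,ds+\int_0^t\sigma_s\,dW'(s).
\end{equation}
The vector $h$ and the $d\times d$ matrix $\sigma$ are bounded and progressively measurable, for a filtration in which $W'$ is a Brownian motion. No regularity or ellipticity is assumed.

Let $C_i$ be the set of paths whose nearest sample among $W_1,\dots,W_n$ is $W_i$, ties being broken by the index, and let $\eta_n=\sum_{i\le n}\Q(C_i)\delta_{W_i}$. Sending each path to its nearest sample gives
\begin{equation}\label{eq:voronoi}
\W_p^p(\eta_n,\Q)=\int R_n(x)^p\,\Q(dx),\qquad R_n(x)=\min_{i\le n}\|x-W_i\|,
\end{equation}
and no probability measure carried by the samples is closer to $\Q$. Thus $\eta_n$ is the best possible reweighting.

For a positive semidefinite matrix $\Sigma$, define
$$\kappa_d(\Sigma)=\lim_{r\to0}r^2\,\E\,\ell(\Sigma^{1/2}W',r).$$
Proposition \ref{prop:balls} shows that this limit exists, is finite, and is continuous in $\Sigma$. For a number $v\ge0$ we write $\kappa_d(v)=\kappa_d(vI)$, so that $\kappa_d(0)=\lambda_d$.

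\begin{theorem}\label{thm:cost}
Let $\Theta=\int_0^1\kappa_d(\sigma_t\sigma_t^{\top})\,dt$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\sqrt{\log n}\,\W_p(\eta_n,\Q)\to\E[\Theta^{p/2}]^{1/p}$.
\item There are deterministic functions $w_n:\C\to[0,\infty)$, given by \eqref{eq:weights}, such that the same limit holds in probability when $\eta_n$ is replaced by
$$\frac{\sum_{i\le n}w_n(W_i)\,\delta_{W_i}}{\sum_{i\le n}w_n(W_i)}.$$
\end{enumerate}
\end{theorem}

A change of volatility therefore has the same rate as a change of drift. By (ii) it can be carried out in the format of importance sampling, with a weight that looks at one path at a time.

\subsection{The constant}

Set $\theta_1=3/4$, and $\theta_d=1/2$ for $d\ge2$.

\begin{theorem}\label{thm:kappa}
The function $v\mapsto\kappa_d(v)/(1+v/2)^2$ is nonincreasing on $[0,\infty)$, and
\begin{equation}\label{eq:main}
\frac{d^2}{8}\Big(1+\frac v2\Big)^2\le\kappa_d(v)\le\lambda_d\Big(1+\frac v2\Big)^2.
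\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\kappa_d(v)\ge\lambda_d\Big[1+v+\theta_d\sqrt{1+v}\,\big(\sqrt{1+v}-1\big)^2\Big].
\end{equation}
\end{theorem}

The two sides of \eqref{eq:main} are equivalent as $d\to\infty$, uniformly in $v$. At $v=1$ we obtain
$$\frac3{\sqrt2}\le\frac{\kappa_d(1)}{\lambda_d}\le\frac94\quad\text{for every }d,\qquad\lim_{d\to\infty}\frac{\kappa_d(1)}{\lambda_d}=\frac94.$$
The number $\kappa_d(1)$ is the randomly centered small-ball constant of Dereich and Lifshits \cite{DL}, whose bounds on this ratio were $2$ and $8$. The new ones are $2.121\ldots$ and $2.25$. Since $\W_p(\widehat\mu_n,\Q)\ge\W_p(\eta_n,\Q)$, the lower bound in \eqref{eq:coste} is never attained. In dimension one,
$$2.6919<\Big(\frac9{2\sqrt2}-1\Big)\frac{\pi^2}8\le\kappa_1(1)\le\frac{9\pi^2}{32}<2.7759.$$
This is compatible with the numerical estimate $2.68$ of \cite{coste}, given its stated uncertainty, and it excludes the value $\Gamma(1/3)=2.6789\ldots$ mentioned there.

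\subsection{The best proposal has the wrong volatility}

Now take $\sigma=I$ in \eqref{eq:ito}, which is the setting of the Girsanov theorem. For $\tau>0$, let $\eta_n^\tau$ be the best reweighting of the paths $\sqrt\tau W_1,\dots,\sqrt\tau W_n$. Dividing all paths by $\sqrt\tau$ in Theorem \ref{thm:cost} gives, almost surely,
$$\sqrt{\log n}\,\W_p(\eta_n^\tau,\Q)\to\sqrt{c_d(\tau)},\qquad c_d(\tau)=\tau\,\kappa_d(1/\tau).$$

\begin{corollary}\label{cor:half}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $c_d$ is strictly increasing on $[1/2,\infty)$, and $c_d(1/2)\le\frac89c_d(1)\le2\lambda_d$.
\item It attains its minimum, and every minimizer $\tau_d$ is at most $1/2$. As $d\to\infty$, we have $\tau_d\to1/2$ and $c_d(\tau_d)/c_d(1)\to8/9$.
\item Let $\nu_n$ be any probability measure carried by $W_1,\dots,W_n$, or by the first $n$ terms of an i.i.d.\ sequence with law $\Q$. Then almost surely
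$$\limsup_{n\to\infty}\frac{\W_p\big(\eta^{1/2}_{\lceil n^{8/9}\rceil},\Q\big)}{\W_p(\nu_n,\Q)}\le1.$$
\end{enumerate}
\end{corollary}

So the constant $\sqrt{2\lambda_d}$, which is out of reach for Girsanov weights, is achieved or beaten by halving the variance of the samples. By (ii), no choice of $\tau$ lowers the exponent $8/9$ in all dimensions at once.

There is also a consequence for deterministic quantization. Dereich and Scheutzow \cite{DS} proved that the optimal $n$-point quantization error of real Brownian motion in the uniform norm is equivalent to $K/\sqrt{\log n}$, with $K\in[\pi/\sqrt8,\pi]$. Since $\eta_n^{1/2}$ has at most $n$ atoms, (i) gives
$$K\le\pi/2.$$

\section{Discussion}

\subsection{Limitations}

We do not compute $\kappa_d(v)$ in any fixed dimension for $v>0$, nor the minimizer $\tau_d$. Our upper bounds concern well-chosen weights. They give no upper bound for uniform or Girsanov weights, so they do not decide whether $\W_p(\widehat\mu_n,\Q)$ and $\W_p(\eta_n,\Q)$ are equivalent, a question raised in \cite{coste}. The weights $w_n$ are defined by an integral over $\Q$, and we make no claim about the cost of evaluating them. Finally, the approximation controls observables that are Lipschitz for the uniform norm. The reweighted paths keep their original quadratic variation.

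\subsection{Related work}

The rate $(\log n)^{-1/2}$ for empirical measures is established by Boissard and Le Gouic \cite{BLG} for the Wiener measure and by He and Yuan \cite{HY} for It\^o processes. Dereich \cite{dereich2008} obtained sharp quantization asymptotics for diffusions. Reweighting simulated paths to fit a different model is used in finance under the name of weighted Monte Carlo \cite{avellaneda}.

The closest works are those of Dereich and Lifshits \cite{DL} and Lv \cite{lv}. The former proves the existence of $\kappa_d(1)$ by superadditivity and relates it to the distance to the nearest sample. Theorem \ref{thm:cost}(i) extends these arguments to a target with a different, random volatility. The latter constructs $\kappa_1(v)$ for all $v$, in the form $\gamma(\beta)=4\kappa_1(\beta^2)$, and proves that $\gamma(\beta)\ge\frac{\pi^2}2(1+\beta^2)$ and $\gamma(1)\le4\pi^2$. Theorem \ref{thm:kappa} makes this lower bound strict for $\beta\ne0$ and gives $\gamma(\beta)\le\frac{\pi^2}2(1+\beta^2/2)^2$ for all $\beta$.

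In a Hilbert norm, randomly centered small balls can be treated by Gaussian calculations, see Dereich \cite{dereich2003}. Our lower bound in \eqref{eq:main} is such a calculation. The point of the upper bound is that the factor $(1+v/2)^2$ it produces survives, as an inequality, in the uniform norm, where the conditioned path is not Gaussian. Random codebooks with a mismatched law are classical in information theory \cite{DK}, as is the fact that a good Gaussian codebook has a smaller variance than its source. The proof of Theorem \ref{thm:cost}(ii) is a soft covering argument, as in \cite{cuff}.

The proof of Theorem \ref{thm:jensen} uses Nelson's forward and backward drifts \cite{nelson}. The identity in Appendix \ref{app:step} is the known dynamical formula for the cost of a Schr\"odinger bridge, and the conserved energy that we pair it with is also known; see Conforti and Tamanini \cite{CT} and their references. Lemma \ref{lem:harnack} is in the spirit of Hamilton's estimate \cite{hamilton}. We do not know of an earlier appearance of this lemma or of Theorem \ref{thm:jensen}. The proof of \eqref{eq:lower} borrows the weighted $L^2$ method of Davies \cite{davies}. Paths of small energy that follow a Brownian motion, as in Lemma \ref{lem:energy}, are studied in \cite{LS}, and a similar exit-time decomposition appears in \cite{lv}.

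\subsection{AI disclosure}

This paper was written by an AI system. The proofs have not been formally verified.

\section{A reverse Jensen inequality for Brownian tubes}\label{sec:jensen}

Let $D\subset\R^d$ be a compact set of positive volume $|D|$, and let $U$ be uniform on $D$ and independent of the Brownian motions. For $t>0$ and $x\in\C$, set
$$S_t(x)=-\log\Prob\big(U+\sqrt t\,W(s)-x(s)\in D\text{ for all }s\in[0,1]\big)\in[0,\infty].$$
Here $t$ is the variance of the Brownian motion and $x$ is the motion of the domain. If we add a Brownian motion of variance $v$ to $x$, Jensen's inequality bounds the mean of $S_t$ from below by $S_{t+v}(x)$. The following theorem is a bound in the other direction.

\begin{theorem}\label{thm:jensen}
For every $t>0$, $v\ge0$ and $x\in\C$,
$$\E\,S_t(x+\sqrt v\,W')\le\Big(1+\frac v{2t}\Big)\,S_{t+v/2}(x).$$
\end{theorem}

No convexity or smoothness of $D$ is needed. We discretize time and prove a differential inequality that does not involve the number of steps.

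\subsection{A differential Harnack inequality}

Let $p_t$ be the density of $\mathscr N(0,tI)$, and let $P_tf=p_t*f$. Fix $N\ge1$. For $\xi=(\xi_1,\dots,\xi_N)\in(\R^d)^N$, put
$$\Pi(t,\xi)=\frac1{|D|}\int_{D^{N+1}}\prod_{k=1}^Np_t(z_k-z_{k-1}+\xi_k)\,dz_0\cdots dz_N,\qquad F=-\log\Pi.$$
The function $\Pi$ is smooth, takes values in $(0,1]$, and solves $\partial_t\Pi=\frac12\Delta\Pi$. Here $\nabla$ and $\Delta$ act on all of $\xi$, while $\nabla_k$ and $\Delta_k$ will act on $\xi_k$ only. Hence $F\ge0$ and
\begin{equation}\label{eq:hj}
2\,\partial_tF=\Delta F-|\nabla F|^2.
\end{equation}

\begin{lemma}\label{lem:harnack}
We have $t\,(|\nabla F|^2+\Delta F)\le2F$.
\end{lemma}

\begin{proof}
Fix $(t,\xi)$ and let $D_k=D+\xi_1+\dots+\xi_k$. Define forward and backward functions by
$$a_0=\frac{\1_{D_0}}{\sqrt{|D|}},\quad a_k=\1_{D_k}P_ta_{k-1},\qquad b_N=\frac{\1_{D_N}}{\sqrt{|D|}},\quad b_{k-1}=\1_{D_{k-1}}P_tb_k.$$
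On $D_k$, both $a_k$ and $b_k$ are bounded above and away from zero, and $\int a_kb_k=\Pi$. Set
$$J_k=\frac1\Pi\int_{D_k}a_kb_k\log\frac{b_k}{a_k}.$$
Jensen's inequality for the probability densities $a_kb_k/\Pi$ gives
\begin{equation}\label{eq:ends}
J_N\le\log\Big(\frac1\Pi\int b_N^2\Big)=F,\qquad-J_0\le\log\Big(\frac1\Pi\int a_0^2\Big)=F.
\end{equation}

Fix $k\in\{1,\dots,N\}$. For $0<s<t$ let $\varphi=P_sa_{k-1}$ and $\psi=P_{t-s}b_k$, and write $\langle\cdot\rangle_s$ for the mean under the probability density $\varphi\psi/\Pi$. Put $\alpha=\nabla\log\varphi$ and $\beta=\nabla\log\psi$. Lemma \ref{lem:step} in the appendix says that
\begin{equation}\label{eq:increment}
J_k-J_{k-1}=\frac12\int_0^t\big\langle|\alpha|^2+|\beta|^2\big\rangle_s\,ds.
\end{equation}
Adding a vector $\zeta$ to $\xi_k$ leaves $a_{k-1}$ unchanged and translates $b_k$. It therefore turns $\Pi$ into $\int\varphi(y+\zeta)\psi(y)\,dy$. Differentiating at $\zeta=0$ and integrating by parts, we find that for every $s$,
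$$\langle\alpha\rangle_s=-\langle\beta\rangle_s=\frac{\nabla_k\Pi}\Pi=-\nabla_kF,\qquad\langle\alpha\cdot\beta\rangle_s=-\frac{\Delta_k\Pi}\Pi=\Delta_kF-|\nabla_kF|^2.$$
Consequently,
$$\big\langle|\alpha|^2+|\beta|^2\big\rangle_s=\big\langle|\alpha-\beta|^2\big\rangle_s+2\langle\alpha\cdot\beta\rangle_s\ge\big|\langle\alpha-\beta\rangle_s\big|^2+2\langle\alpha\cdot\beta\rangle_s=2|\nabla_kF|^2+2\Delta_kF.$$
By \eqref{eq:increment}, $J_k-J_{k-1}\ge t(|\nabla_kF|^2+\Delta_kF)$. Sum over $k$ and use \eqref{eq:ends}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jensen}}

Eliminating $|\nabla F|^2$ between \eqref{eq:hj} and Lemma \ref{lem:harnack} leaves a \emph{linear} inequality for $G=tF$:
$$\partial_tG\ge\Delta G.$$
Let $Y$ be a standard Brownian motion in $(\R^d)^N$. By It\^o's formula, the process
$$G\big(t+(v-u)/2,\;\xi+Y(u)\big),\qquad0\le u\le v,$$
is a local supermartingale. It is nonnegative, hence a supermartingale, and so
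\begin{equation}\label{eq:discrete}
t\,\E F(t,\xi+Y(v))\le(t+v/2)\,F(t+v/2,\xi).
\end{equation}

Define $S_t^N(x)$ like $S_t(x)$, but with the constraint imposed only at the times $k/N$. Then $S^N_t(x)=F(t/N,\xi)$, where $\xi_k=x(k/N)-x((k-1)/N)$. Inequality \eqref{eq:discrete}, with $(t/N,v/N)$ in place of $(t,v)$, is the theorem for $S^N$. Since $D$ is closed and the paths are continuous, $S_t^N$ increases to $S_t$ along $N=2^m$. Monotone convergence concludes the proof. \qed

\section{Small balls around an It\^o path}\label{sec:balls}

The aim of this section is the following statement.

\begin{proposition}\label{prop:balls}
The limit $\kappa_d(\Sigma)$ exists, is finite, and depends continuously on $\Sigma$. For $X$ as in \eqref{eq:ito} and every $q\in[1,\infty)$, we have $r^2\ell(X,r)\to\Theta$ in $L^q$ as $r\to0$.
\end{proposition}

\subsection{Moving the center}

Let $H$ be the Cameron--Martin space, with $\|g\|_H^2=\int_0^1|g'|^2$, and let
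$$\En(y,r)=\inf\big\{\tfrac12\|g\|_H^2:\ g\in H,\ \|y-g\|\le r\big\}.$$
For $x,y\in\C$, $r>0$ and $r'\ge0$, we have
\begin{equation}\label{eq:shift}
\sqrt{\ell(x+y,r+r')}\le\sqrt{\ell(x,r)}+\sqrt{\En(y,r')}.
\end{equation}
Indeed, if $\|y-g\|\le r'$ then $B(x+y,r+r')$ contains $A+g$, where $A=B(x,r)$. The Cameron--Martin formula and H\"older's inequality give, for every $q>1$,
$$\Wi(A)\le\Wi(A+g)^{1/q}\exp\Big(\frac{\|g\|_H^2}{2(q-1)}\Big).$$
Taking logarithms and optimizing in $q$ yields \eqref{eq:shift}.

\begin{lemma}\label{lem:energy}
Let $M=\int_0^\cdot\sigma\,dW'$ with $|\sigma|\le K$. For $a,r>0$ and $q\ge1$,
$$\big\|\En(M,r)\,\1_{\{\int_0^1|\sigma|^2\le a\}}\big\|_{L^q}\le CK^2(1+a/r^2),$$
where $C$ depends only on $q$ and $d$.
\end{lemma}

\begin{proof}
We approximate each coordinate within $r/\sqrt d$. A coordinate of $M$ can be written $Y(A_t)$, where $Y$ is a real Brownian motion, $0\le A'\le K^2$, and $A_1\le a$ on the event considered. Let $\delta=r/(2\sqrt d)$, and let $0=T_0<T_1<\cdots$ be the successive times at which $Y$ has moved by $\delta$. Then $T_k-T_{k-1}=\delta^2\zeta_k$, where the $\zeta_k$ are independent copies of the exit time from $(-1,1)$.

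The linear interpolation $f$ of $Y$ at these times stays within $2\delta$ of $Y$. The path $g=f\circ A$ satisfies
$$\int_0^1|g'|^2\le K^2\int_0^{a}|f'|^2\le K^2\sum_{k\ge1}\zeta_k^{-1}\1_{\{T_{k-1}\le a\}}.$$
The variable $\zeta_k^{-1}$ has all moments and is independent of $T_{k-1}$. Also $\Prob(T_{k-1}\le a)\le\min(1,e^{a/\delta^2}c^{k-1})$, with $c=\E e^{-\zeta_1}<1$. Minkowski's inequality bounds the $L^q$ norm of the sum by $C(1+a/\delta^2)$.
\end{proof}

A bounded drift changes $\sqrt\En$ by a bounded amount. Applying \eqref{eq:shift} with $x=0$, $y=X$ and two radii $r/2$, and then the lemma with $a=K^2$, we get
\begin{equation}\label{eq:moments}
\|\ell(X,r)\|_{L^q}\le C(1+r^{-2})\qquad(r>0).
\end{equation}
It is therefore enough to prove the convergence in Proposition \ref{prop:balls} in probability.

\subsection{Cutting the time interval}

For an interval $I=[a,b]$ and a continuous path $x$, let
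$$\ell_I^*(x,r)=-\log\max_{|z|\le r}\Prob\big(|z+(W-x)(s)-(W-x)(a)|\le r\text{ for all }s\in I\big).$$
The maximum is attained because the probability is upper semicontinuous in $z$. By the Markov property, $\ell_I^*$ is superadditive in $I$. It is also nonnegative, hence increasing in $I$. In particular, if $I_1,\dots,I_m$ is a subdivision of $[0,1]$, then
\begin{equation}\label{eq:cutlow}
\ell(x,r)\ge\sum_j\ell_{I_j}^*(x,r).
\end{equation}

\begin{lemma}\label{lem:cut}
Fix such a subdivision, a number $\delta\in(0,1/2)$, and a $\frac25$-H\"older path $x\in\C$. As $r\to0$,
$$\ell(x,(1+4\delta)r)\le\sum_j\ell^*_{I_j}(x,r)+O(1/r).$$
\end{lemma}

\begin{proof}
Write $I_j=[a_j,a_{j+1}]$ and $I_j'=[a_j+r^3,a_{j+1}]$. Let $z_j$ achieve the maximum in $\ell^*_{I_j'}(x,r)$. Take $r$ so small that $x$ moves by at most $\delta r$ on any interval of length $r^3$. Set $Y=W-x$, and suppose that $|Y(a_j)|\le(1+2\delta)r$, which holds for $j=1$.

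On $[a_j,a_j+r^3]$, we require the increment of $W$ to stay within $\delta r$ of the linear path from $0$ to $z_j-Y(a_j)$. This path has energy at most $(3r)^2/(2r^3)$. By scaling and \eqref{eq:shift}, the requirement has conditional probability at least $e^{-C/r}$. It ensures that $|Y|\le(1+4\delta)r$ on this interval, and that $Y$ ends within $2\delta r$ of $z_j$.

On $I_j'$, we require the event in the definition of $\ell^*_{I_j'}$ with $z=z_j$. It is independent of the past, has probability at least $e^{-\ell^*_{I_j}(x,r)}$, and ensures that $|Y|\le(1+2\delta)r$ on $I'_j$. We can then pass to the next interval. Multiplying the probabilities gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:balls}}

\subsubsection{Constant and elementary volatilities}
Let $\sigma$ be a constant matrix. By scaling and \eqref{eq:moments}, the superadditive process $\ell^*_{[0,T]}(\sigma W',1)$ has mean $O(1+T)$. By Kingman's theorem and monotonicity in $T$, its ratio to $T$ converges almost surely to a finite constant. This constant depends only on $\sigma\sigma^\top$; call it $\kappa^*(\sigma\sigma^\top)$. Scaling back, for every interval $I$,
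\begin{equation}\label{eq:star}
r^2\ell_I^*(\sigma W',r)\to|I|\,\kappa^*(\sigma\sigma^\top)\quad\text{in probability}.
\end{equation}

Suppose next that $h=0$ and that $\sigma$ is \emph{elementary}: it is constant in time on each interval $I_j$ of a fixed subdivision, and takes finitely many values. Then $\ell^*_{I_j}(X,r)$ coincides with one of finitely many variables of the type \eqref{eq:star}. Combining \eqref{eq:cutlow} and Lemma \ref{lem:cut}, and letting $\delta\to0$, we obtain
$$r^2\ell(X,r)\to\int_0^1\kappa^*(\sigma_t\sigma_t^\top)\,dt\quad\text{in probability}.$$
For constant $\sigma$, this and \eqref{eq:moments} show that $\kappa_d$ exists and equals $\kappa^*$.

\subsubsection{General coefficients}
Let $X$ and $\widetilde X$ be two processes of the form \eqref{eq:ito}, with $|\sigma-\widetilde\sigma|\le K$. By \eqref{eq:shift},
\begin{equation}\label{eq:stab}
r\sqrt{\ell(\widetilde X,(1+\delta)r)}\le r\sqrt{\ell(X,r)}+r\sqrt{\En(\widetilde X-X,\delta r)},
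\end{equation}
and the same holds with $X$ and $\widetilde X$ exchanged. For constant matrices, Lemma \ref{lem:energy} with $a=K^2$ turns this into
$$\frac{\sqrt{\kappa_d(\widetilde\sigma\widetilde\sigma^\top)}}{1+\delta}\le\sqrt{\kappa_d(\sigma\sigma^\top)}+\frac C\delta\,|\sigma-\widetilde\sigma|^2,$$
which proves that $\kappa_d$ is continuous. In general, the lemma and Markov's inequality give, for all $a,\varepsilon>0$,
\begin{equation}\label{eq:stab2}
\limsup_{r\to0}\Prob\big(r^2\En(\widetilde X-X,\delta r)>\varepsilon\big)\le\Prob\Big(\int_0^1|\sigma-\widetilde\sigma|^2>a\Big)+\frac{CK^2a}{\delta^2\varepsilon}.
\end{equation}
Take $\widetilde h=0$, and let $\widetilde\sigma$ run through a uniformly bounded sequence of elementary processes converging to $\sigma$ in $L^2(dt\otimes d\Prob)$. The corresponding variables $\widetilde\Theta$ tend to $\Theta$ in probability, by continuity of $\kappa_d$. In \eqref{eq:stab} and \eqref{eq:stab2}, let successively $r\to0$, $\widetilde\sigma\to\sigma$, $a\to0$, and $\delta,\varepsilon\to0$. This shows that $r^2\ell(X,r)\to\Theta$ in probability. \qed

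\section{Proof of Theorem \ref{thm:cost}}\label{sec:cost}

\subsection{The radius of a ball of given mass}

For $u>0$, let $\varrho_u(x)=\inf\{r>0:\ell(x,r)\le u\}$. The closed ball of center $x$ and radius $\varrho_u(x)$ has Wiener mass at least $e^{-u}$, and the open ball has mass at most $e^{-u}$. We claim that for every $q\in[1,\infty)$,
\begin{equation}\label{eq:radius}
\sqrt u\,\varrho_u(X)\to\sqrt\Theta\quad\text{in }L^q\text{ as }u\to\infty.
\end{equation}
For $c>0$ and $r=c/\sqrt u$, the events $\{\sqrt u\,\varrho_u(X)\le c\}$ and $\{r^2\ell(X,r)\le c^2\}$ coincide. Since $\Theta$ is bounded, Proposition \ref{prop:balls}, applied with a finite grid of values of $c$, gives convergence in probability.

By \eqref{eq:moments}, the complementary event has probability at most $C_qc^{-2q}$ for $c\le\sqrt u$ and every $q$. In particular $\Prob(\varrho_u(X)>1)\le C_qu^{-q}$. Moreover $\varrho_u(X)\le1+\|X\|$ as soon as $u\ge\ell(0,1)$. Hence all the moments of $\sqrt u\,\varrho_u(X)$ stay bounded, and \eqref{eq:radius} follows.

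\subsection{The optimal weights}\label{sec:optimal}

Fix $\delta\in(0,1)$. With $u=(1+\delta)\log n$, the union bound gives $\Prob(R_n(x)<\varrho_u(x))\le n^{-\delta}$ for each $x$. Therefore
$$\int R_n^p\,d\Q\ge\E\varrho_u(X)^p-E_n,\qquad E_n=\int\varrho_u^p\,\1_{\{R_n<\varrho_u\}}\,d\Q,\qquad\E E_n=O(n^{-\delta}).$$
With $u=(1-\delta)\log n$, independence gives $\Prob(R_n(x)>\varrho_u(x))\le e^{-n^\delta}$. Since $R_n(x)\le\|x-W_1\|$, the Cauchy--Schwarz inequality yields
$$\int R_n^p\,d\Q\le\E\varrho_u(X)^p+E_n',\qquad E'_n=\int R_n^p\,\1_{\{R_n>\varrho_u\}}\,d\Q,\qquad\E E_n'=O(e^{-n^\delta/2}).$$
Along $n=2^k$, the expectations of $(\log n)^{p/2}(E_n+E_n')$ are summable, so these variables tend to zero almost surely. Using \eqref{eq:radius} and letting $\delta\to0$, we get
$$(\log n)^{p/2}\int R_n^p\,d\Q\to\E\Theta^{p/2}$$
almost surely along this subsequence. The integral is nonincreasing in $n$, so the full sequence converges. By \eqref{eq:voronoi}, this proves (i).

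\subsection{Weights that depend on one path}

For $n\ge3$, take $u=\log n-\sqrt{\log n}$, and set
\begin{equation}\label{eq:weights}
w_n(y)=\int k(x,y)\,\Q(dx),\qquad k(x,y)=\frac{\1_{\{\|x-y\|\le\varrho_u(x)\}}}{\Wi(B(x,\varrho_u(x)))}.
\end{equation}
Since $0\le k\le e^u$, the variable $m(x)=\frac1n\sum_ik(x,W_i)$ has mean $1$ and variance at most $e^{-\sqrt{\log n}}$. Let $\bar m=m/\int m\,d\Q$. It follows that, with probability tending to one, $\bar m$ is well defined and
\begin{equation}\label{eq:mbar}
\|\bar m-1\|_{L^2(\Q)}\le e^{-\sqrt{\log n}/4}.
\end{equation}
After normalization, the measure $\sum_ik(x,W_i)\,\Q(dx)\,\delta_{W_i}(dy)$ is a coupling of $\bar m\Q$ with the weighted measure in (ii). Its cost is at most $\int\varrho_u^p\,\bar m\,d\Q$. On the other hand, by \cite[Theorem 6.15]{villani},
$$\W_p^p(\bar m\Q,\Q)\le2^{p-1}\int\|x\|^p\,|\bar m(x)-1|\,\Q(dx).$$
By \eqref{eq:mbar}, \eqref{eq:radius} and the Cauchy--Schwarz inequality, the first cost is at most $(\log n)^{-p/2}(\E\Theta^{p/2}+o(1))$ and the second is $o((\log n)^{-p/2})$. The triangle inequality gives the upper bound in (ii). The lower bound follows from (i), since $\eta_n$ is optimal. \qed

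\section{Proof of Theorem \ref{thm:kappa} and of its corollary}\label{sec:kappa}

\subsection{Monotonicity and the upper bound}

Write $S_t(x,r)$ for the quantity of Section \ref{sec:jensen} when $D$ is the centered ball of radius $r$. Maximizing over the starting point gives $S_1(x,r)\ge\ell^*_{[0,1]}(x,r)$. Requiring $|U|\le\delta r$ gives
$$S_1(x,(1+\delta)r)\le\ell(x,r)+d\log(1+1/\delta).$$
By \eqref{eq:star}, Fatou's lemma and Proposition \ref{prop:balls}, we get $r^2\,\E S_1(\sqrt vW',r)\to\kappa_d(v)$. Since $S_t(x,r)=S_1(x/\sqrt t,r/\sqrt t)$, more generally
\begin{equation}\label{eq:Slimit}
\lim_{r\to0}r^2\,\E S_t(\sqrt v\,W',r)=t\,\kappa_d(v/t).
\end{equation}
Apply Theorem \ref{thm:jensen} with $t=1$ and $x=\sqrt w\,W''$, average over $W''$, multiply by $r^2$, and let $r\to0$. We obtain, for all $v,w\ge0$,
$$\kappa_d(w+v)\le\Big(1+\frac v2\Big)^2\,\kappa_d\Big(\frac w{1+v/2}\Big).$$
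Given $0\le a<b$, choose $v=(b-a)/(1+a/2)$ and $w=a(1+v/2)$. Then $w+v=b$ and $1+v/2=(1+b/2)/(1+a/2)$, so that
$$\frac{\kappa_d(b)}{(1+b/2)^2}\le\frac{\kappa_d(a)}{(1+a/2)^2}.$$
The case $a=0$ is the upper bound in \eqref{eq:main}.

\subsection{The lower bound in \eqref{eq:main}}

The uniform norm dominates the $L^2$ norm, so for every $a>0$,
$$\Wi(B(x,r))\le e^{a^2r^2/2}\,\E\exp\Big(-\frac{a^2}2\int_0^1|W-x|^2\Big).$$
Expand $W$ and $x=\sqrt vW'$ in the Karhunen--Lo\`eve basis, whose eigenvalues $\mu_k=\pi^{-2}(k-\frac12)^{-2}$ have multiplicity $d$. Integrating each Gaussian coordinate gives
\begin{align*}
\E\,\ell(\sqrt vW',r)&\ge-\frac{a^2r^2}2+\frac d2\sum_{k\ge1}\Big[\log(1+a^2\mu_k)+v\,\frac{a^2\mu_k}{1+a^2\mu_k}\Big]\\
&=-\frac{a^2r^2}2+\frac d2\Big[\log\cosh a+\frac v2\,a\tanh a\Big].
\end{align*}
The equality uses $\cosh a=\prod_k(1+a^2\mu_k)$ and its logarithmic derivative. Take $a=d(1+v/2)/(2r^2)$, multiply by $r^2$ and let $r\to0$.

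\subsection{Proof of \eqref{eq:lower}}

Let $\B$ be the closed unit ball of $\R^d$, and let $\gamma=4\theta_d\lambda_d/d$. We use the following estimate, proved in Appendix \ref{app:field}: for every $e\in\R^d$ and $u\in H_0^1(\B)$,
\begin{equation}\label{eq:field}
\int_\B(e\cdot y)\,u(y)^2\,dy-\frac12\int_\B|\nabla u|^2\le\Big(-\lambda_d+\frac{|e|^2}{2\gamma^2}\Big)\int_\B u^2.
\end{equation}

\subsubsection{Linear functionals of a confined path}
Let $V$ be a standard Brownian motion, let $U$ be uniform on $\B$ and independent of it, and let $A$ be the event that $U+V$ stays in $\B$ during $[0,T]$. Put $\omega_k=k\pi/T$ and $e_k(s)=\sqrt{2/T}\sin(\omega_ks)$. We claim that for every finite sum $f=\sum_kf_ke_k$ with $f_k\in\R^d$,
\begin{equation}\label{eq:subgauss}
\E\Big[\1_A\exp\int_0^Tf\cdot dV\Big]\le\exp\Big(-\lambda_dT+\frac12\sum_k\frac{\omega_k^2}{\omega_k^2+\gamma^2}\,|f_k|^2\Big).
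\end{equation}
Write $f=a+g$, where $g=\sum_kg_ke_k$ and $g_k=\gamma^2f_k/(\omega_k^2+\gamma^2)$. Since $g$ vanishes at $0$ and $T$, we have $\int g\cdot dV=-\int g'\cdot(U+V)\,ds$. By the Girsanov and Feynman--Kac formulas, the left side of \eqref{eq:subgauss} equals $e^{\frac12\int|a|^2}\int_\B u_T$, where $u$ solves
$$\partial_su=\tfrac12\Delta u-a(s)\cdot\nabla u-(g'(s)\cdot y)\,u,\qquad u_0=1/|\B|,$$
with Dirichlet boundary conditions. The transport term is antisymmetric in $L^2(\B)$, so \eqref{eq:field} gives
$$\frac12\frac d{ds}\|u_s\|_2^2\le\Big(-\lambda_d+\frac{|g'(s)|^2}{2\gamma^2}\Big)\|u_s\|_2^2.$$
Now $\|u_0\|_2=|\B|^{-1/2}$ and $\int_\B u_T\le|\B|^{1/2}\|u_T\|_2$. The left side of \eqref{eq:subgauss} is thus at most
$$\exp\Big(-\lambda_dT+\frac12\int_0^T|a|^2+\frac1{2\gamma^2}\int_0^T|g'|^2\Big),$$
which equals the right side by our choice of $g$.

\subsubsection{From linear to quadratic functionals}
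Let $v>0$, $c=(1+v)^{-1/2}$ and $b=\sqrt{1-c^2}$. The processes $V=cW-bW'$ and $V'=bW+cW'$ are independent standard Brownian motions, and $W'=-bV+cV'$. Let $P=\Prob(A\mid W')$. By scaling and \eqref{eq:Slimit},
\begin{equation}\label{eq:P}
\lim_{T\to\infty}-\frac1T\,\E\log P=c^2\kappa_d(v).
\end{equation}
The vectors $\chi_k=\int_0^Te_k\,dW'$ are standard Gaussian. Integrating over $V'$ and using \eqref{eq:subgauss}, we find
$$\E\Big[P\exp\sum_{k\le m}f_k\cdot\chi_k\Big]\le\exp\Big(-\lambda_dT+\frac12\sum_{k\le m}q(\omega_k)|f_k|^2\Big),\qquad q(\omega)=\frac{\omega^2+c^2\gamma^2}{\omega^2+\gamma^2}\in(0,1).$$
Average this inequality over independent vectors $f_k\sim\mathscr N(0,s_kI)$, with $s_k=1/q(\omega_k)-1$. The result is
$$\E\Big[P\exp\Big(\frac12\sum_{k\le m}s_k|\chi_k|^2\Big)\Big]\le e^{-\lambda_dT}\prod_{k\le m}q(\omega_k)^{-d/2}.$$
Jensen's inequality, followed by $m\to\infty$, gives
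$$-\E\log P\ge\lambda_dT+\frac d2\sum_{k\ge1}\Big(\frac1{q(\omega_k)}-1+\log q(\omega_k)\Big).$$
The summand is a nonnegative, decreasing, integrable function of $\omega_k$. Dividing by $T$ and using \eqref{eq:P},
$$c^2\kappa_d(v)\ge\lambda_d+\frac d{2\pi}\int_0^\infty\Big(\frac1q-1+\log q\Big)d\omega=\lambda_d+\frac d{2\pi}\Big[\frac{\pi\gamma(1-c^2)}{2c}-\pi\gamma(1-c)\Big].$$
The right side equals $\lambda_d\big(1+\theta_d(1-c)^2/c\big)$. This is \eqref{eq:lower}, and Theorem \ref{thm:kappa} is proved. \qed

\subsection{Proof of Corollary \ref{cor:half}}

Let $k_d(v)=\kappa_d(v)/(1+v/2)^2$, so that
$$c_d(\tau)=\frac{(\tau+1/2)^2}\tau\,k_d(1/\tau).$$
By Theorem \ref{thm:kappa}, the second factor is nondecreasing in $\tau$ and lies in $[d^2/8,\lambda_d]$. The first factor tends to infinity at $0$ and $\infty$. It decreases to the value $2$ at $\tau=1/2$, then increases strictly, and equals $9/4$ at $\tau=1$. Together with the continuity of $\kappa_d$ and $\lambda_d\sim d^2/8$, this proves (i) and (ii).

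For (iii), the numerator multiplied by $\sqrt{\log n}$ tends to $\sqrt{9c_d(1/2)/8}\le\sqrt{\kappa_d(1)}$. It remains to see that
$$\liminf_{n\to\infty}\sqrt{\log n}\,\W_p(\nu_n,\Q)\ge\sqrt{\kappa_d(1)}\quad\text{almost surely}.$$
For Brownian samples this is Theorem \ref{thm:cost}(i). For samples from $\Q$, the Girsanov theorem and H\"older's inequality give $\Q(A)\le C_q\Wi(A)^{1/q}$ for every Borel set $A$ and every $q>1$, because the drift is bounded. With $q=(1+\delta)/(1+\delta/2)$, the union bound of Section \ref{sec:optimal} becomes $O(n^{-\delta/2})$, and the rest of the proof of the lower bound is unchanged. \qed

\appendix

\section{An entropy identity}\label{app:step}

\begin{lemma}\label{lem:step}
Let $a,b\ge0$ be bounded and compactly supported, with positive integrals. For $0\le s\le t$ let $\varphi_s=P_sa$, $\psi_s=P_{t-s}b$, and
$$J(s)=\int\big(\varphi_s\,\psi_s\log\psi_s-\psi_s\,\varphi_s\log\varphi_s\big),$$
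with $0\log0=0$. Then
$$J(t)-J(0)=\frac12\int_0^t\int\varphi_s\psi_s\big(|\nabla\log\varphi_s|^2+|\nabla\log\psi_s|^2\big)\,dy\,ds.$$
\end{lemma}

\begin{proof}
Locally uniformly in $s\in(0,t)$, the functions $\varphi_s,\psi_s$ and their derivatives have Gaussian decay, while their logarithms and the derivatives of these grow at most polynomially. We may therefore differentiate under the integral and integrate by parts. Since $\partial_s\varphi=\frac12\Delta\varphi$ and $\partial_s\psi=-\frac12\Delta\psi$,
\begin{align*}
\frac d{ds}\int\varphi\,\psi\log\psi&=\int\varphi\,\big(\partial_s+\tfrac12\Delta\big)(\psi\log\psi)=\frac12\int\varphi\,\frac{|\nabla\psi|^2}\psi,\\
\frac d{ds}\int\psi\,\varphi\log\varphi&=\int\psi\,\big(\partial_s-\tfrac12\Delta\big)(\varphi\log\varphi)=-\frac12\int\psi\,\frac{|\nabla\varphi|^2}\varphi.
\end{align*}
It remains to check that $J$ is continuous at the endpoints. As $s\to0$, we have $\varphi_s\to a$ almost everywhere and $\psi_s\to P_tb$. For $s\le t/2$, the functions $\varphi_s$ and $\varphi_s\log\varphi_s$ are uniformly bounded, while $\psi_s$ and $|\psi_s\log\psi_s|$ are dominated by a fixed Gaussian function. Dominated convergence applies. The endpoint $t$ is symmetric.
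\end{proof}

For $a=a_{k-1}$ and $b=b_k$, we have $J(0)=\Pi J_{k-1}$ and $J(t)=\Pi J_k$, which gives \eqref{eq:increment}.

\section{The ground state in a linear potential}\label{app:field}

We prove \eqref{eq:field}. Let $\phi>0$ be the first Dirichlet eigenfunction of $\B$, normalized so that $\nu=\phi^2dy$ is a probability measure. We first check the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
\operatorname{Ent}_\nu(f^2)\le\frac1\gamma\int|\nabla f|^2\,d\nu,\qquad\gamma=\frac{4\theta_d\lambda_d}d.
\end{equation}

\subsection{The logarithmic Sobolev inequality}

The product formula for Bessel functions gives $\phi(y)=\phi(0)\prod_{k\ge1}(1-j_1^2|y|^2/j_k^2)$. Up to an additive constant, $-\log\phi$ is therefore a power series in $|y|^2$ with positive coefficients. The eigenvalue equation at the origin shows that the coefficient of $|y|^2$ is $\lambda_d/d$. Each $|y|^{2m}$ is convex, so $\nabla^2(-\log\phi^2)\ge(4\lambda_d/d)I$ in the open ball.

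By the Bakry--\'Emery criterion \cite{BGL,BL}, a probability density $e^{-\Phi}$ on an open convex set with $\nabla^2\Phi\ge\rho I$ satisfies \eqref{eq:lsi} with constant $2/\rho$. This gives \eqref{eq:lsi} with $\theta_d=1/2$.

If $d=1$, then $\phi(y)=\cos(\pi y/2)$, and under $\nu$ the variable $\pi(y+1)/2$ has the law of the polar angle of a uniform point on the unit sphere $\mathbb S^3$. The uniform probability on this sphere satisfies $\operatorname{Ent}(f^2)\le\frac23\int|\nabla f|^2$, see \cite{MW}. Applied to functions of the polar angle, this is \eqref{eq:lsi} with $\gamma=3\pi^2/8$, that is, with $\theta_1=3/4$.

\subsection{Conclusion}

The measure $\nu$ is centered, so \eqref{eq:lsi} and Herbst's argument \cite[Section 5.4]{BGL} give $\int e^{a\cdot y}\,d\nu\le e^{|a|^2/(4\gamma)}$ for every $a\in\R^d$. By density and homogeneity, it is enough to prove \eqref{eq:field} for $u=f\phi$, with $f$ smooth and compactly supported in the open ball, and $\int u^2=1$. Integration by parts gives
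$$\frac12\int|\nabla u|^2=\lambda_d+\frac12\int|\nabla f|^2\,d\nu.$$
By the variational formula for the entropy,
$$\int(e\cdot y)f^2\,d\nu\le\frac\gamma2\Big[\operatorname{Ent}_\nu(f^2)+\log\int\exp\Big(\frac{2\,e\cdot y}\gamma\Big)d\nu\Big]\le\frac12\int|\nabla f|^2\,d\nu+\frac{|e|^2}{2\gamma^2}.$$
Subtracting the first display from the second yields \eqref{eq:field}. \qed

\end{document}
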